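# Conditional Generative Models Reduce High-Dimensional Causal Inference to a Small Discrete Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Rahman, Jordan and Kocaoglu showed that identifiable causal effects of high-dimensional variables can be sampled with conditional generative models. Their algorithm trains new models for new queries and gives no answer for a non-identifiable effect. We prove a reduction that requires neither retraining nor identifiability. Suppose each causal mechanism is within a factor $L$ of a given conditional generator. Draw $m$ noise vectors per generator, run the generators on all combinations, and query one classifier per dataset on the resulting grid. For a fixed number of variables, $m=\mathrm{poly}(L/\varepsilon)$ makes the discrete causal problem on this grid $\varepsilon$-equivalent to the original one, in any dimension and without smoothness. This gives sharp bounds for non-identifiable effects, a test of all constraints of the model, and a sampler with nearly minimax error, for hard or soft interventions. The reduction needs one graphical condition on the generators' inputs. Whenever that condition fails, some bounds require exponentially many calls.

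## 1 Introduction

Causal questions in machine learning increasingly involve images and text. Suppose a referral note $Z$ influences the scan $X$ that is acquired, and the scan drives the report $Y$. An unrecorded hospital affects both scan and report. We would like to know which reports a new acquisition policy would produce. The graph is $Z\to X\to Y$ with $X\leftrightarrow Y$, so this effect is not identifiable, although the data constrain it.

For variables with few values, such questions are well understood. Identification algorithms give a formula when one exists [2, 3], and polynomial programs give sharp bounds otherwise [4–6]. Both work on probability tables, which cannot be written down for images.

ID-GEN [1] removes this obstacle for the ID algorithm by replacing each of its steps with operations on conditional generative models. Its authors list retraining for new queries, uncertain graphs and soft interventions among the remaining issues, and on the graph above it returns FAIL. This leads to a broader question: *can conditional generative models carry an arbitrary discrete causal procedure over to high dimensions?*

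We show that they can, in a sensitivity model that limits how far a mechanism departs from its generator. Our contributions are the following.

- We give an algorithm, GRID-GEN, that builds a discrete causal problem whose size does not depend on the dimension. It is complete: every high-dimensional model has a counterpart on the grid. It is also sound: whatever a solver finds on the grid is matched by high-dimensional models with the same graph (Theorem 3.3).
- We obtain sharp bounds, goodness-of-fit tests and interventional samples from models that are trained once (Corollary 3.4 and Proposition 3.5).
- We show that our graphical condition is exactly the boundary between dimension-free and exponential cost for this class of problems (Theorem 3.6).

## 2 Background

**Structural causal models.** An acyclic graph $G$ has observed variables $V_1,\dots,V_n$ with values in finite sets $\Omega_i$ of arbitrary size. Write $pa(i)$ for the observed parents of $i$ and $A_i=\{i\}\cup pa(i)$ for its **family**. The confounders $U$ are mutually independent, with arbitrary state spaces and any number of children. Those feeding $V_i$ form $U_i$. A structural causal model (SCM) gives their laws and the mechanisms $P(v_i\mid v_{pa(i)},u_i)$. A **c-component** is a maximal set of variables connected through shared confounders.

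**Conditional generators.** For each $i$ we have a generator $g_i(v_{sp(i)},\xi_i)$ with independent noise $\xi_i\sim\nu_i$. Its inputs $sp(i)\subseteq pa(i)$ are the **strong parents** of $i$, and we write $j\Rightarrow i$ for $j\in sp(i)$. Let $r_i^\nu(v_i\mid v_{sp(i)})$ be its output law. Ancestral sampling gives the reference law $R^\nu=\prod_i r_i^\nu$.

A set is **closed** if it contains the strong parents of all its members. We write $cl(B)$ for the smallest closed set containing $B$.

**Sensitivity model.** Fix $0\le\ell\le1\le L$ and put $\Lambda=L^n$. The class $\mathcal M(\nu)$ consists of all SCMs on $G$ with
$$P(v_i\mid v_{pa(i)},u_i)=r_i^\nu(v_i\mid v_{sp(i)})\,h_i(v_{A_i},u_i),\qquad \ell\le h_i\le L .$$
We denote such a model, including its confounder laws, by $h$. The functions $h_i$ are otherwise arbitrary, and a strong edge may carry any amount of information.

With $\ell=0$, the restriction holds automatically in two common cases.

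- $V_i$ has at most $L$ values and $r_i^\nu$ is uniform.
- $r_i^\nu=P(v_i\mid v_{sp(i)})$, and each joint value of $U_i$ and the remaining parents has probability at least $1/L$ given the strong parents. Then $r_i^\nu$ is a mixture in which each instance of the mechanism has weight at least $1/L$.

**Experiments.** An experiment $e$ replaces $h_i$, for $i$ in a set $X_e$, by a known policy $\pi_{e,i}(v_{A_i})\in[0,L]$ with $\sum_{v_i}r_i^\nu\pi_{e,i}=1$. Its law is $P_e^h=D_e^hR^\nu$, where
$$D_e^h(v)=\mathbb E_U\Big[\prod_{i\notin X_e}h_i(v_{A_i},U_i)\Big]\prod_{i\in X_e}\pi_{e,i}(v_{A_i})\in[0,\Lambda].$$
This covers passive observation, soft interventions, randomized high-dimensional treatments, and hard interventions on values of reference probability at least $1/L$.

Experiment $0$ is the **target**. Experiments $1,\dots,J$ supply the **data**, and experiment $e$ records a closed set $O_e$. Ordinary observational data is the case $J=1$, $X_1=\emptyset$, $O_1=[n]$.

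**Classifiers.** For each dataset, train a classifier to separate its records from equally many reference samples. The odds of the optimal classifier equal the density of the data relative to $R^\nu$. Let $w_e(v_{O_e})$ be the odds of the trained classifier, clipped to $[0,\Lambda]$. For $V\sim R^\nu$ and an outcome function $|f|\le1$, define
$$\mathrm{err}_\nu(h)=\frac1J\sum_{e=1}^J\mathbb E\Big|\mathbb E[D_e^h(V)\mid V_{O_e}]-w_e(V_{O_e})\Big|,\qquad \theta_\nu(h,f)=\mathbb E[D_0^h(V)f(V)].$$
Thus $\theta_\nu$ is the mean of $f$ under the target. For the true model, $\mathrm{err}_\nu$ is the $L^1$ error of the learned odds, which we do not assume to be zero.

The **sharp upper bound** at tolerance $\delta$ is
$$\Theta_\nu(\delta)=\sup\{\theta_\nu(h,f):h\in\mathcal M(\nu),\ \mathrm{err}_\nu(h)\le\delta\},$$
with $\sup\emptyset=-\infty$. Lower bounds come from $-f$. We also use these definitions with other noise laws in place of $\nu$, keeping the functions $g_i,\pi_{e,i},w_e,f$ fixed.

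## 3 GRID-GEN: causal inference on a grid of noise vectors

### 3.1 Discrete solvers and challenges with high-dimensional variables

A first attempt is to draw $m$ independent rows and solve the causal problem on them. This fails. Take $S_1\to Y_1\leftrightarrow Y_2\leftarrow S_2$, where $S_1,S_2$ are independent images that each show a fair bit. Suppose the data say that $Y_1\oplus Y_2$ is the product of the two bits. The CHSH inequality [7] shows that no SCM comes close. Yet if the sampled images are distinct, either image identifies its row, and a solver fits the sample perfectly.

We therefore cross the samples, so that each sampled noise for one variable meets each sampled noise for every other. Uniform convergence still fails. A solver can tune its mechanisms at every grid point, and its solution says nothing about points off the grid. We will show that *another* model, defined everywhere, behaves as the grid solution does.

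**Definition 3.1 (Closure condition).** Every family $A_i$ is closed. Equivalently, $k\Rightarrow j\to i$ implies $k\to i$.

The condition holds on any graph if there are no strong edges, or if they all point into childless variables. If the directed part of $G$ is transitive, every edge may be strong. Confounders are unrestricted.

### 3.2 Building the grid, solving and sampling

**Algorithm 1: GRID-GEN$(m,\delta,\varepsilon)$**

1. For each $i$, draw $\xi_i^1,\dots,\xi_i^m\sim\nu_i$ independently. Let $\hat\nu_i$ be their empirical law.
2. For each $a\in[m]^n$, run the generators on $(\xi_1^{a_1},\dots,\xi_n^{a_n})$ to obtain a configuration $Z(a)$.
3. Evaluate the classifiers, the policies and $f$ at every $Z(a)$.
4. *To test or bound:* return $\inf_{\mathcal M(\hat\nu)}\mathrm{err}_{\hat\nu}$ or $\Theta_{\hat\nu}(\delta)$.
5. *To sample:* choose $\hat h\in\mathcal M(\hat\nu)$ with $\mathrm{err}_{\hat\nu}(\hat h)\le\delta+\varepsilon$, or any model if there is none. Return $Z(a)$ with probability proportional to $D_0^{\hat h}(Z(a))$, or any point if all weights vanish.

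**Complexity.** The algorithm calls each generator and classifier at most $m^n$ times. Steps 4 and 5 concern ordinary discrete SCMs with graph $G$ on at most $m^n$ configurations. No model is trained for the target.

A **rule** is any way of choosing $\hat h\in\mathcal M(\hat\nu)$ as a function of the grid. It may be an arbitrary discrete solver, or an adversary.

**Definition 3.2 (Matching).** Jointly distributed $\hat h\in\mathcal M(\hat\nu)$ and $h\in\mathcal M(\nu)$ are **$\varepsilon$-matched** if
$$\mathbb E\,|\mathrm{err}_{\hat\nu}(\hat h)-\mathrm{err}_\nu(h)|\le\varepsilon\quad\text{and}\quad\mathbb E\,|\theta_{\hat\nu}(\hat h,f)-\theta_\nu(h,f)|\le\varepsilon\ \text{ for every fixed }|f|\le1 .$$

**Theorem 3.3.** There is a constant $C_n$, depending only on $n$, with the following property. Assume the closure condition, and let $0<\varepsilon<1$ and $m\ge(2L/\varepsilon)^{C_n}$.

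- **Completeness.** Every $h\in\mathcal M(\nu)$ is $\varepsilon$-matched by some rule.
- **Soundness.** Every rule is $\varepsilon$-matched by some random $h\in\mathcal M(\nu)$.

For an outcome set $Y$, let $\mathrm{diam}(t)$ be the total variation diameter of
$$\{P_0^h(v_Y):h\in\mathcal M(\nu),\ \mathrm{err}_\nu(h)\le t\}.$$

**Corollary 3.4.** Under the same hypotheses, with $C_n$ enlarged, the following hold.

**(a) Tests and bounds.** For each $f$ and $\delta$, with probability at least $1-\varepsilon$,
$$\Big|\inf_{\mathcal M(\hat\nu)}\mathrm{err}_{\hat\nu}-\inf_{\mathcal M(\nu)}\mathrm{err}_\nu\Big|\le\varepsilon,\qquad \Theta_\nu(\delta-\varepsilon)-\varepsilon\le\Theta_{\hat\nu}(\delta)\le\Theta_\nu(\delta+\varepsilon)+\varepsilon .$$

**(b) Sampling.** Suppose the true model $h^*\in\mathcal M(\nu)$ has $\mathrm{err}_\nu(h^*)\le\delta$. For every choice in Step 5, the output law is within $\varepsilon$ in total variation of a mixture of laws $P_0^h$ with $h\in\mathcal M(\nu)$ and $\mathrm{err}_\nu(h)\le\delta+2\varepsilon$. In particular, its error on $Y$ is at most $\mathrm{diam}(\delta+2\varepsilon)+\varepsilon$.

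The last bound is nearly minimax. Any model with $\mathrm{err}_\nu\le\delta$ could be the truth behind the same inputs, so no method can guarantee an error below $\mathrm{diam}(\delta)/2$.

Hence GRID-GEN samples every effect that is stably identified, meaning that $\mathrm{diam}(t)\to0$ as $t\to0$, and it needs no identification formula. When $\ell>0$, the interventional queries handled by ID-GEN are stable at a dimension-free rate.

**Proposition 3.5.** Assume the closure condition, $\ell>0$ and ordinary observational data. Suppose the ID algorithm succeeds on $P_x(y)$. Suppose also that the treatments have no strong parents and that the target assigns them by policies $\pi_i(v_i)$. Then, for the outcome set $X\cup Y$,
$$\mathrm{diam}(t)\le(2L/\ell)^{O(n^2)}\,t .$$

Finally, the closure condition cannot be weakened.

**Theorem 3.6.** Fix $\ell<1<L$ and any graph with strong edges that violates the closure condition. There are $\varepsilon_0>0$ and problems with $d$-bit variables on which estimating $\Theta_\nu(\delta)$ within $\varepsilon_0$, with probability $2/3$, takes $\Omega(2^{d/2})$ calls. In these problems $\Theta_\nu(\delta)$ is the same for all $\delta\ge0$. The bound holds for adaptive algorithms, even if they are given generators for every conditional of $R^\nu$.

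## 4 Applications

**Non-identifiable effects.** In the note–scan–report graph, $X\Rightarrow Y$ may be strong. Corollary 3.4(a) then gives sharp bounds, up to the stated slack, on the mean of any bounded score of the report. The test covers every constraint of the class, including instrumental inequalities.

**Napkin-MNIST.** In this benchmark from [1], the graph is $W_1\to W_2\to X\to Y$, with a thickness confounder for $W_1,X$ and a color confounder for $W_1,Y$. Make only the image-to-image edge $X\Rightarrow Y$ strong. The closure condition holds. The discrete variable $W_2$ falls under the first case in Section 2 and the three images under the second. So $L$ is a constant that does not depend on the image resolution.

**Uncertain graphs and several datasets.** The trained models depend only on the strong edges and the data. One grid therefore serves any finite list of graphs that share those edges and satisfy the closure condition, at the cost of a union bound. The datasets may come from different experiments and record different closed sets.

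## 5 Related work

The closest work is ID-GEN [1]. It needs no bound $L$, but it assumes exact generators and a known graph, and it treats one identifiable query at a time. For discrete variables, [4–6] compute bounds and [8] decides compatibility through a convergent hierarchy. Neural approaches to bounds include [9–12]. Tan, Blanchet and Syrgkanis [13] prove consistency of neural bounds under Lipschitz assumptions. Our model class is in the spirit of marginal sensitivity models [14], for which sharp bounds are known on particular graphs [15]. We know of no earlier dimension-free guarantee for sharp bounds on general graphs. Crossing independent samples is the idea of tensor Monte Carlo [16], where the integrand is fixed.

Soundness belongs to the subsampling theory of dense optimization problems. Polynomial bounds are classical when the unknowns label single points [17]. Our unknowns label overlapping tuples, as in nondeterministic property testing. The transfer theorems we know in that setting assume product measures and give non-effective, tower-type or iterated-exponential bounds [18–20].

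Lemma B.4 gives a polynomial bound. It combines the anchor construction used for exchangeable arrays [21] with the entropy argument behind correlation rounding and information-theoretic de Finetti theorems [22, 23]. Lemma B.5 extends it to the dependent samples produced by conditional generators. The lower bound adapts the cycle-finding argument of Goldreich and Ron [24].

## 6 Conclusion

Under the closure condition, conditional generators and one classifier per dataset turn a high-dimensional causal problem into a discrete one whose size is polynomial in $L/\varepsilon$. Testing, bounding and sampling all transfer, whether or not the effect is identifiable. The dimension affects the cost of training and evaluating these models, but not the number of times they are called.

## Appendix A. Limitations and future work

(i) The results are theoretical. The proof gives $C_n=n^{O(n)}$. By Lemmas B.1 and B.2, exhaustive search approximately solves the grid problem in time $\exp(\mathrm{poly}(L/\varepsilon))$, and we claim no faster solver.

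(ii) Sharpness is relative to $\mathcal M(\nu)$, and $L$ is a modeling assumption.

(iii) For a high-dimensional treatment, the guarantee is an average over the policy. It does not cover a single value of negligible probability.

(iv) Theorem 3.6 concerns the class of all data designs and targets. A particular query may remain easy without the closure condition.

## Appendix B. Theoretical analysis

Constants in $O(\cdot)$ depend only on $n$. We assume the closure condition until Section B.4. We identify a noise value with the map $g_i(\cdot,\xi_i)$, so noise spaces are finite. Merging confounders with the same children leaves at most $2^n$ of them.

If $O$ is closed, then under $R^\nu$ the vector $V_O$ is a function of the noises in $O$. Conditioning $V$ on those noises is the same as conditioning on $V_O$. The set $pa(i)$ is closed, and $V_i$ has law $r_i^\nu$ given $V_{pa(i)}$.

A **candidate** consists of independent confounders and functions $h_i(v_{A_i},u_i)\in[\ell,L]$ that need not be normalized. The definitions of $D_e^h$, $\mathrm{err}_\nu$ and $\theta_\nu$ apply to candidates. With $V\sim R^\nu$ independent of $U$, put
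$$\mathrm{def}_\nu(h)=\sum_i\mathbb E\,\big|\mathbb E[h_i\mid V_{pa(i)},U]-1\big|,$$
$$\mathrm{dist}_\nu(h,h')=\mathbb E|D_0^h-D_0^{h'}|+\frac1J\sum_{e=1}^J\mathbb E|D_e^h-D_e^{h'}| .$$
Passing from $h$ to $h'$ changes $\mathrm{err}_\nu$ and every $\theta_\nu(\cdot,f)$ by at most $\mathrm{dist}_\nu(h,h')$. Write $T_\nu(h)=(\mathrm{def}_\nu(h),\mathrm{err}_\nu(h),\theta_\nu(h,f))$.

Fix $0<\eta\le1/2$, and let $q=\lceil\eta^{-2}\rceil$ and $Q=q^n$.

### B.1 Three approximation lemmas

These lemmas hold for arbitrary noise laws, including $\hat\nu$.

**Lemma B.1 (Repair).** Every candidate $h$ has an $h'\in\mathcal M(\nu)$ with $\mathrm{dist}_\nu(h,h')\le2\Lambda\,\mathrm{def}_\nu(h)$.

*Proof.* Fix $i,v_{pa(i)},u_i$ and let $\mu=\sum_{v_i}r_i^\nu h_i$. Keep $h_i$ if $\mu=1$, and otherwise set
$$h_i'=\ell+(h_i-\ell)\frac{1-\ell}{\mu-\ell}\quad(\mu>1),\qquad h_i'=L-(L-h_i)\frac{L-1}{L-\mu}\quad(\mu<1).$$
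Then $h_i'$ lies in $[\ell,L]$ and has mean one. The change has constant sign, so $\sum_{v_i}r_i^\nu|h_i-h_i'|=|\mu-1|$. Replace the factors of each $D_e$ one at a time. ∎

Call a candidate **simple** if every confounder is uniform on $[q]$ and all values $h_i$ lie in $\ell+\eta\mathbb Z$. Listing the values over all $u$ identifies a simple candidate with a **labeling** $\varphi=(\varphi_i)$, where $\varphi_i:\Omega_{A_i}\to\Sigma_i$. The alphabets satisfy
$$\log|\Sigma_i|\le s:=1+q^{2^n}\log(1+L/\eta).$$
Every labeling defines a simple candidate.

**Lemma B.2 (Rounding).** Every $h\in\mathcal M(\nu)$ has a simple candidate $\varphi$ with $\mathrm{dist}_\nu(h,\varphi)=O(\Lambda\eta)$ and $\mathrm{def}_\nu(\varphi)\le n\eta$.

*Proof.* Replace the law of each confounder by the empirical law of $q$ independent draws. This preserves normalization. The new $D_e(v)$ is an average of terms in $[0,\Lambda]$, each with mean $D_e^h(v)$. Two terms are independent unless they share a draw, which happens for at most a fraction $2^n/q$ of pairs. The expected absolute error is therefore at most $\Lambda\sqrt{2^n/q}$, and some choice of draws gives distance $O(\Lambda\eta)$. Now round all values down to $\ell+\eta\mathbb Z$. ∎

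A **tree sample** from $\nu$ draws an independent noise from $\nu_j$ for each $j$ and each element of $[q]^{cl(j)}$. For $b\in[q]^n$, let $V(b)$ be the output of the generators when variable $j$ uses the noise indexed by $b_{cl(j)}$. Each $V(b)$ has law $R^\nu$. For closed $O$, the value $V_O(b)$ depends only on $b_O$.

**Lemma B.3 (Estimation).** There is a statistic $\widehat T$, of size $O(\Lambda)$, that depends only on the points $V(b)$ and the functions $h_i(V_{A_i}(b),\cdot)$ and confounder laws, and satisfies
$$\mathbb E\|\widehat T-T_\nu(h)\|_1=O(\Lambda\eta)$$
for every fixed candidate $h$. Its definition does not involve $\nu$.

*Proof.* Let $O$ be closed and $|D|\le\Lambda$. Fix $b_O$ and condition on the corresponding noises in $O$. The terms $D(V(b))$ then have mean $\mathbb E[D\mid V_O]$. Two of them are independent if their indices differ in every coordinate outside $O$. So their average has expected absolute error at most $\Lambda\sqrt{n/q}$.

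By the same argument, averaging a function of $V_O(b)$ of size $O(\Lambda)$ over $b_O$ estimates its mean within $O(\Lambda\eta)$. Define $\widehat T$ by replacing the inner and outer expectations over $V$ in $T_\nu$ with these averages. For $\mathrm{def}_\nu$, do this for each $u$ with $O=pa(i)$ and then integrate over $u$. ∎

### B.2 Lifting a solution from the grid

The next lemma is the main step. It shows that labels chosen after seeing the whole sample look, on a small subgrid, like labels computed separately for each family.

**Lemma B.4 (Lifting).** Let $\xi_j^t\sim\nu_j$ be independent for $j\in[n]$ and $t\in[m]$. Let $F_i(a)\in\Sigma_i$, for $a\in[m]^n$, be random labels that depend on the index $a$ only through $a_{A_i}$. Assume that the joint law of $(\xi,F)$ is invariant under permuting $[m]$ separately in each coordinate.

There is $c_n$ such that, if $m\ge(Qs/\eta)^{c_n}$, there are functions $\Psi_i$ with the following property. Let $\sigma_{B,b}$, for $B\subseteq[n]$ and $b\in[Q]^B$, be independent uniform seeds that are independent of $\xi$. Put
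$$\widetilde F_i(a)=\Psi_i\big((\xi_j^{a_j})_{j\in A_i},(\sigma_{B,a_B})_{B\subseteq A_i}\big).$$
Then $(\xi,F)$ and $(\xi,\widetilde F)$, both restricted to indices in $[Q]$, are within $\eta$ in total variation.

*Proof.* Call $1,\dots,Q$ the test indices and $I_t=\{Q+1,\dots,Q+t\}$ the first $t$ anchors. A **cell** is a pair $c=(B,b)$ with $b\in[Q]^B$. Its level is $|B|$, and its faces are its restrictions to subsets of $B$. Define
$$Y_t(c)=\big(F_i(a):\ i\in[n],\ a_B=b,\ a_j\in I_t\text{ for }j\notin B\big).$$
Let $\partial_t(c)$ consist of

- the noises $(\xi_j^{b_j})_{j\in B}$,
- all noises with index in $I_t$, and
- $Y_t(c')$ for every proper face $c'$ of $c$.

**Step 1: Choosing scales.** Put $\beta=\eta^2/(n+1)^2$. We choose $1=t_n\le t_{n-1}\le\dots\le t_{-1}$ in turn. Given $t_k$, consider the sum of conditional entropies
$$\Phi_k(t)=\sum_{c\text{ of level }k}H\big(Y_{t_k}(c)\mid\partial_t(c)\big).$$
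It is nonincreasing in $t$ and lies between $0$ and $N_k=(Q+1)^n\,n\,t_k^n\,s$. Hence some $t$ with $t_k\le t\le t_k+Q\lceil N_k/\beta\rceil$ satisfies
$$\Phi_k(t)-\Phi_k(t+Q)\le\beta.\tag{1}$$
Call it $t_{k-1}$. There are $n+1$ steps, each with polynomial growth. So all indices considered are at most $(Qs/\eta)^{c_n}$ for a suitable $c_n=n^{O(n)}$.

**Step 2: Cells of one level are almost conditionally independent.** Let $S_k$ consist of all test noises, all noises with index in $I_{t_k}$, and $Y_{t_k}(c)$ for all cells of level at most $k$. In particular, $S_{-1}$ contains only noises.

Fix $k\ge0$, write $t=t_{k-1}$, and order the cells of level $k$. We claim that each such cell $c=(B,b)$ satisfies
$$H\big(Y_{t_k}(c)\mid S_{k-1},(Y_{t_k}(c'))_{c'\text{ before }c}\big)\ \ge\ H\big(Y_{t_k}(c)\mid\partial_{t+Q}(c)\big).\tag{2}$$
In each coordinate $j$, swap every test index $p$ with the anchor $Q+t+p$, except for $p=b_j$ when $j\in B$. This preserves the joint law and fixes $Y_{t_k}(c)$. It moves every noise conditioned on at the left of (2) into $\partial_{t+Q}(c)$.

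Now take a label $F_i(a)$ conditioned on at the left. It belongs to a cell other than $c$ of level at most $k$. Hence $B'=\{j\in B:a_j=b_j\}$ is a proper subset of $B$. After the swap, all coordinates of $a$ outside $B'$ lie in $I_{t+Q}$. The label thus becomes an entry of $Y_{t+Q}(B',b_{B'})$, which is part of $\partial_{t+Q}(c)$. Further conditioning cannot increase entropy, so (2) follows.

Compare the true joint law of $S_{k-1}$ and the level-$k$ variables with the law that keeps $S_{k-1}$ and draws each $Y_{t_k}(c)$ independently from its conditional law given $\partial_t(c)$. By the chain rule, their Kullback–Leibler divergence is $\Phi_k(t)$ minus the sum of the left sides of (2). By (1) and (2), this is at most $\beta$. Pinsker's inequality bounds the total variation distance by $\eta/(n+1)$.

**Step 3: Simulation.** Start from the test noises and fresh independent anchor noises, which together have the law of $S_{-1}$. For $k=0,\dots,n$, make the independent draws of Step 2 and then discard everything that involves anchors beyond $t_k$. Applying a Markov kernel cannot increase total variation, so the result is within $\eta$ of $S_n$.

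By symmetry, the kernel used at $(B,b)$ depends only on $B$. On conditioning values of probability zero, use a fixed default. Implement the draw at $(B,b)$ with the seed $\sigma_{B,b}$, and let the seed of the empty cell also supply the anchor noises.

By induction on the level, the simulated variable at $(B,b)$ is a function of $(\xi_j^{b_j})_{j\in B}$ and the seeds of its faces, and this function depends only on $B$. Finally, $F_i(a)$ is a fixed entry of $Y_1(A_i,a_{A_i})$. Reading that entry from the simulation defines $\Psi_i$. ∎

The functions $\Psi_i$ read noises, whereas a causal mechanism may read only its parents' values. The next lemma closes this gap.

Let $\alpha_j(b)\in[Q]$ be an injective encoding of $b_{cl(j)}$. Then $V(b)=Z(\alpha(b))$ is a tree sample from $\nu$ that lies inside the grid.

**Lemma B.5 (From noises to values).** In Lemma B.4, suppose that $F_i(a)=\varphi_i(Z_{A_i}(a))$ for a random labeling $\varphi$. Then there is a random labeling $\psi$, independent of the tree sample, such that
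$$\big(V(b),\varphi(V(b))\big)_b\quad\text{and}\quad\big(V(b),\psi(V(b))\big)_b$$
are within $\eta$ in total variation.

*Proof.* For each $j$ and $z\in\Omega_{cl(j)}$, draw $\xi_j[z]$ from $\nu_j$ conditioned on $g_j(z_{sp(j)},\xi_j)=z_j$. Choose it arbitrarily if that event is null. For each $B$ and $z\in\Omega_{cl(B)}$, draw a uniform seed $\sigma_B[z]$. All these draws are independent. Define
$$\psi_i(v_{A_i})=\Psi_i\big((\xi_j[v_{cl(j)}])_{j\in A_i},(\sigma_B[v_{cl(B)}])_{B\subseteq A_i}\big).$$
This depends only on $v_{A_i}$ because $A_i$ is closed.

Values may repeat in the tree sample, so we merge indices. Put $\alpha'_j(b)=\alpha_j(b^*)$, where $b^*$ is the lexicographically first index with $V_{cl(j)}(b^*)=V_{cl(j)}(b)$. Then
$$\alpha_j'(b)=\alpha_j'(b')\iff V_{cl(j)}(b)=V_{cl(j)}(b').\tag{3}$$
Induction in topological order gives $Z(\alpha'(b))=V(b)$, since generator $j$ receives the same inputs and noise as at $b^*$. Therefore $\varphi(V(b))=F(\alpha'(b))$.

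The map $\alpha'$ is determined by the tree values, and hence by the test noises. By Lemma B.4, it suffices to show that $(V(b),\widetilde F(\alpha'(b)))_b$ has the same law as $(V(b),\psi(V(b)))_b$.

Condition on all values $V(b)=v(b)$. This event imposes one constraint on each noise used in the tree, namely
$$g_j\big(v_{sp(j)}(b),\xi_j^{\alpha_j(b)}\big)=v_j(b).$$
The noises therefore remain independent, and $\xi_j^{\alpha_j(b)}$ has the law of $\xi_j[v_{cl(j)}(b)]$. By (3), the merged indices select one such noise for each distinct value $v_{cl(j)}$. For each $B$, they also select one independent seed for each distinct value $v_{cl(B)}$. This is exactly the construction of $\psi$. ∎

### B.3 Completeness, soundness and their consequences

**Proof of Theorem 3.3.** Take $\eta=\varepsilon/(c\Lambda^2)$, with $c$ sufficiently large in terms of $n$. For a suitable $C_n$, the hypothesis on $m$ implies both $m\ge(Qs/\eta)^{c_n}$ and $m\ge nQ^2/\eta$.

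A tree sample from $\hat\nu$ selects at most $Q$ indices per variable, with replacement. Its law is within $nQ^2/m\le\eta$ of selection without replacement. Averaged over the grid, selection without replacement is a tree sample from $\nu$.

*Completeness.* Fix $h\in\mathcal M(\nu)$ and compute $\widehat T$ on a tree sample taken without replacement. Apply Lemma B.3 once for $\nu$, and once for $\hat\nu$ conditionally on the drawn noises. This gives
$$\mathbb E\|T_{\hat\nu}(h)-T_\nu(h)\|_1=O(\Lambda\eta).$$
In particular, $\mathbb E\,\mathrm{def}_{\hat\nu}(h)=O(\Lambda\eta)$. Lemma B.1 repairs $h$ to some $\hat h\in\mathcal M(\hat\nu)$ at expected distance $O(\Lambda^2\eta)$. Setting $\hat h_i=1$ at family values that are off the grid changes no relevant quantity and makes $\hat h$ a rule.

*Soundness.* Given a rule $\hat h$, apply Lemma B.2 under $\hat\nu$ to obtain a labeling $\varphi$. Then shuffle the $m$ noises of each variable by an independent uniform permutation, and form the grid $Z$ from the shuffled noises.

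The shuffled noises are independent with laws $\nu_j$. Since $A_i$ is closed, $F_i(a)=\varphi_i(Z_{A_i}(a))$ depends on $a$ only through $a_{A_i}$. The shuffle provides the invariance required by Lemma B.4.

By Lemma B.5, we can couple this construction with an independent pair consisting of a labeling $\psi$ and a tree sample from $\nu$, so that the two labeled tree samples coincide with probability at least $1-\eta$. When they coincide, so do their statistics $\widehat T$.

On the first side, condition on the unshuffled noises. Then $\varphi$ is fixed and the tree sample is taken without replacement, so $\widehat T$ estimates $T_{\hat\nu}(\varphi)$ within $O(\Lambda\eta)$ in expectation. On the second side, condition on $\psi$. Then $\widehat T$ estimates $T_\nu(\psi)$ with the same accuracy. Hence
$$\mathbb E\|T_{\hat\nu}(\varphi)-T_\nu(\psi)\|_1=O(\Lambda\eta).$$
Since $\mathrm{def}_{\hat\nu}(\varphi)\le n\eta$, we get $\mathbb E\,\mathrm{def}_\nu(\psi)=O(\Lambda\eta)$. Lemma B.1 repairs $\psi$ to some $h\in\mathcal M(\nu)$ at expected distance $O(\Lambda^2\eta)$.

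Neither construction depends on $f$. In both, the total error is $O(\Lambda^2\eta)\le\varepsilon$. ∎

**Proof of Corollary 3.4.** Apply the theorem with accuracy $\varepsilon'=\varepsilon^2/8$.

(a) On the event that $\Theta_{\hat\nu}(\delta)>\Theta_\nu(\delta+\varepsilon)+\varepsilon$, let the rule select a model that witnesses this. Every $h\in\mathcal M(\nu)$ differs from that model by more than $\varepsilon$ in $\mathrm{err}$ or in $\theta$. By soundness and Markov's inequality, the event has probability at most $2\varepsilon'/\varepsilon$.

The other bound is trivial if $\Theta_\nu(\delta-\varepsilon)=-\infty$. Otherwise apply completeness to a feasible model within $\varepsilon/2$ of this supremum. The failure probability is at most $3\varepsilon'/\varepsilon$.

The same two arguments for $\inf\mathrm{err}$ fail with probabilities at most $\varepsilon'/\varepsilon$ and $2\varepsilon'/\varepsilon$. The four probabilities sum to $\varepsilon$.

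(b) By completeness for $h^*$, Step 5 finds a feasible model except with probability $\varepsilon'/\varepsilon$. Let $h$ match the rule used in Step 5. Then $\mathrm{err}_\nu(h)\le\delta+2\varepsilon$ except with probability $2\varepsilon'/\varepsilon$.

Let $W=\theta_{\hat\nu}(\hat h,1)$ be the average sampling weight. Since $\theta_\nu(h,1)=1$, we have $\mathbb E|W-1|\le\varepsilon'$. Given the grid, the mean of $f$ at the output differs from $\theta_{\hat\nu}(\hat h,f)$ by at most $|W-1|$. Its overall mean is therefore within $2\varepsilon'$ of $\mathbb E\,\theta_\nu(h,f)$ for all $|f|\le1$.

So the output law is within $\varepsilon'$ of the mixture $\mathbb E P_0^h$ in total variation. Replacing $h$ by $h^*$ on the exceptional event adds at most $2\varepsilon'/\varepsilon$, for a total below $\varepsilon$. ∎

**Proof of Proposition 3.5.** For $S\subseteq[n]$, put $h_S=\mathbb E_U\prod_{i\in S}h_i\in[\ell^n,L^n]$. Let $K$ be the set of ancestors of $Y$, including $Y$, in the graph with $X$ deleted. We use two standard facts [2, 3].

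- The ID algorithm succeeds exactly when each c-component of $G[K]$ can be reached from $[n]$ by a sequence of two operations: deleting a vertex with no child in the current set, and passing to a c-component of the current induced subgraph.
- The function $h_S$ is the product of $h_{S'}$ over the c-components $S'$ of $G[S]$. In a topological order, $h_{S'}=\prod_{j\in S'}h_{S_{\le j}}/h_{S_{<j}}$.

Take two models $h,h'$ with $\mathrm{err}_\nu\le t$, and let $\Delta(S)=\mathbb E|h_S-h'_S|$. Then $\Delta([n])\le2t$.

Suppose $j\in S$ has no child in $S$. The set $E=\bigcup_{i\in S}A_i$ is closed. It contains no strong child of $j$, since a strong child in $A_i$ would force $j\in pa(i)$. Hence $V_j$ has law $r_j^\nu$ given $V_{E\setminus j}$, and $h_{S\setminus j}=\mathbb E[h_S\mid V_{E\setminus j}]$. Jensen's inequality gives $\Delta(S\setminus j)\le\Delta(S)$.

In particular, $\Delta(S_{\le j})$ and $\Delta(S_{<j})$ are at most $\Delta(S)$. Taking logarithms in the product formula now gives
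$$\Delta(S')\le2n(L/\ell)^n\Delta(S).$$
At most $n$ such steps reach each c-component of $G[K]$, so $\Delta(K)\le(2L/\ell)^{O(n^2)}t$. The target law on the closed set $K\cup X$ has density $h_K\prod_{i\in X}\pi_i$ relative to $R^\nu$, and the claim follows. ∎

### B.4 Necessity of the closure condition

**Proof of Theorem 3.6.** Choose $k\Rightarrow j\to i$ with $k\notin pa(i)$, and make all other variables constant. Let $\kappa=\min(1-\ell,L-1)$ and $M=\lceil16L^4/\kappa^4\rceil$.

**The problem.** Build a bipartite graph with $M$ blocks of $N$ vertices on each side. Join each left block to each right block by an independent uniform perfect matching. The generators are as follows.

- $V_k=(x,a)$ consists of a uniform left vertex and a uniform sign.
- $V_j=y$ is the neighbor of $x$ in a uniform right block.
- $V_i=b$ is a uniform sign.

The variables have $d=\log_2N+O(\log M)$ bits. Give each edge a sign $c(x,y)$, put $c=0$ off the edges, and let $f=ab\,c(x,y)$. The target intervenes on $j$ with $\pi_j=1$. The only dataset records the empty set and has $w_1=1$, so all models have zero misfit.

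The mechanism of $k$ cannot read $y$, and that of $i$ cannot read $x$. Averaging over $a$ and $b$ therefore gives
$$\theta_\nu(h,f)=\mathbb E_U\,\mathbb E_{(x,y)}\big[\lambda_U(x)\,\rho_U(y)\,c(x,y)\big],\qquad|\lambda_U|,|\rho_U|\le L,$$
where $(x,y)$ is a uniform edge.

**Two cases.** In the planted case, $c(x,y)=\lambda(x)\rho(y)$ for independent uniform vertex signs. The model $h_k=1+\kappa a\lambda(x)$, $h_i=1+\kappa b\rho(y)$ attains $\theta_\nu=\kappa^2$.

In the random case, the $M^2N$ edge signs are independent and uniform. For fixed vertex signs, Hoeffding's inequality bounds by $e^{-2MN}$ the probability that the edge average exceeds $2/\sqrt M$. There are $4^{MN}$ choices of vertex signs, and a bilinear form on a box is maximized at a corner. So, with probability $1-o(1)$, every model has $\theta_\nu\le2L^2/\sqrt M\le\kappa^2/2$.

An estimate within $\varepsilon_0=\kappa^2/5$ thus distinguishes the two cases.

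**Indistinguishability.** A *probe* names a vertex and reveals its $M$ edges and their signs. One probe answers a call to $f$ or to a generator for any conditional of $R^\nu$.

Within $T$ probes, at most $T(M+1)$ vertices are seen. Suppose this number is at most $N/2$. The far endpoint of a newly revealed edge is uniform among at least $N/2$ vertices. So the probability that some new edge ends at a vertex already seen is at most $2T^2M(M+1)/N$.

Until that happens, every new edge sign is uniform and independent of the past in both cases. In the planted case this holds because its far endpoint carries an unused sign. The two transcripts can therefore be coupled to agree except with the probability above. A constant advantage requires $T=\Omega(\sqrt N/M)$, which is $\Omega(2^{d/2})$ for fixed $\ell$ and $L$. ∎

## References

[1] M. M. Rahman, M. Jordan, M. Kocaoglu. Conditional generative models are sufficient to sample from any causal effect estimand. NeurIPS, 2024.

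[2] J. Tian. *Studies in Causal Reasoning and Learning.* PhD thesis, UCLA, 2002.

[3] I. Shpitser, J. Pearl. Complete identification methods for the causal hierarchy. JMLR, 2008.

[4] A. Balke, J. Pearl. Bounds on treatment effects from studies with imperfect compliance. JASA, 1997.

[5] J. Zhang, J. Tian, E. Bareinboim. Partial counterfactual identification from observational and experimental data. ICML, 2022.

[6] G. Duarte, N. Finkelstein, D. Knox, J. Mummolo, I. Shpitser. An automated approach to causal inference in discrete settings. JASA, 2024.

[7] J. Clauser, M. Horne, A. Shimony, R. Holt. Proposed experiment to test local hidden-variable theories. Physical Review Letters, 1969.

[8] M. Navascués, E. Wolfe. The inflation technique completely solves the causal compatibility problem. Journal of Causal Inference, 2020.

[9] K. Xia, K.-Z. Lee, Y. Bengio, E. Bareinboim. The causal-neural connection: expressiveness, learnability, and inference. NeurIPS, 2021.

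[10] V. Balazadeh, V. Syrgkanis, R. Krishnan. Partial identification of treatment effects with implicit generative models. NeurIPS, 2022.

[11] M. Zhu, S. Amruth, S. Akbari, Q. Zhao. Estimating causal bounds from observational data with neural generative models. arXiv:2610.25246, 2026.

[12] A. Bellot, A. Dhir. Foundation models for partial causal identification. arXiv:2608.20841, 2026.

[13] J. Tan, J. Blanchet, V. Syrgkanis. Consistency of neural causal partial identification. NeurIPS, 2024.

[14] Z. Tan. A distributional approach for causal inference using propensity scores. JASA, 2006.

[15] D. Frauen, V. Melnychuk, S. Feuerriegel. Sharp bounds for generalized causal sensitivity analysis. NeurIPS, 2023.

[16] L. Aitchison. Tensor Monte Carlo: particle methods for the GPU era. NeurIPS, 2019.

[17] N. Alon, W. Fernandez de la Vega, R. Kannan, M. Karpinski. Random sampling and approximation of MAX-CSPs. JCSS, 2003.

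[18] L. Lovász, K. Vesztergombi. Non-deterministic graph property testing. Combinatorics, Probability and Computing, 2013.

[19] L. Gishboliner, A. Shapira. Deterministic vs non-deterministic graph property testing. Israel Journal of Mathematics, 2014.

[20] M. Karpinski, R. Markó. Explicit bounds for nondeterministically testable hypergraph parameters. Preprint, 2015.

[21] T. Austin. On exchangeable random variables and the statistics of large graphs and hypergraphs. Probability Surveys, 2008.

[22] P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. SODA, 2012.

[23] F. Brandão, A. Harrow. Quantum de Finetti theorems under local measurements with applications. STOC, 2013.

[24] O. Goldreich, D. Ron. Property testing in bounded degree graphs. Algorithmica, 2002.
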